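# A Sharp √2 Barrier for Local Search in Nonconvex Support Vector Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takeda proved that a modified algorithm for Extended ν-SVC reaches a KKT point in finitely many steps. We ask whether another local rule could do so in polynomially many steps. For every fixed rational $\beta=1-\nu\in(0,1)$ and every $1\le C<\sqrt2$, we construct hard training sets of growing dimension for the linear kernel. Every path of great-circle arcs from a ν-SVC warm start to a KKT point no worse than the start has at least $2^{L^c}$ arcs, even if the objective may rise to $C$ times its initial value on the way. Here $L$ is the encoding length of the data and $c>0$ is an absolute constant. For $C=\sqrt2$, a path of at most $2n+1$ arcs exists for every instance in $\mathbb R^n$ with positive optimal value. In particular, repeated global minimization over a spherical cap takes superpolynomially many steps in the worst case for every fixed radius below $90^\circ$, and at most $2n+1$ steps for radius $90^\circ$.

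**Key words.** extended ν-SVM, conditional value-at-risk, local search, unconditional lower bound, PCP of proximity

## 1 Introduction

Perez-Cruz et al. [11] enlarged the parameter range of ν-SVC [12] by constraining the weight vector to the unit sphere. Their Extended ν-SVC is equivalent to the conditional value-at-risk (CVaR) model of Gotoh and Takeda [6], called β-SVC. In its nonconvex range, the model is usually solved by local search, using successive linear programs (LPs) [11], pivoting [6] or subgradient steps [2]. Takeda [14] changed the update rule of [11] and proved finite termination; see also [15]. Her experiments start from the solution for a smaller β and need fewer than four LPs on average.

Exponential lower bounds are known for related questions. Gärtner et al. [5] obtained one for the regularization path of the convex SVM. Bach et al. [1] obtained one for the active-set method in convex quadratic maximization, for every pivot rule. There are also discrete landscapes on which all ascents from a given point are exponentially long; see [10] and its references. The bounds of [1, 10] concern improving moves between neighboring solutions. They do not cover long steps or steps that make the objective worse.

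In this paper, we determine how much worsening must be allowed before a short route always exists. We measure a method by the number of great-circle arcs along which its weight vector moves, and we place no limit on the computation used to choose them. If the CVaR stays within a fixed factor $C<\sqrt2$ of its initial value, superpolynomially many arcs can be necessary to reach a KKT point no worse than the start. With the factor $\sqrt2$, linearly many suffice. The lower bound uses no complexity assumption, and its starting point is a solution of the convex ν-SVC.

The construction borrows several ideas. Protecting consecutive states of a computation by a code and a PCP of proximity follows the work of Hirahara and Ohsaka [7] on reconfiguration. Locally consistent distributions are standard in LP relaxations [13]. Our polyhedral approximation of a conic is in the spirit of [4] and uses the tent-map expansion of a square as in [16]. A small linear tilt that rewards progress along a polygon appears in [1]. The new task is to obtain the exact barrier height while ensuring that the fractional points of the relaxation create no KKT point at which a method could stop early.

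## 2 Nonconvex Problem and Its Stationary Points

Let $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i=1,\dots,m$, be training data with class sizes $m_+$ and $m_-$. For $1-2\min\{m_+,m_-\}/m\le\beta<1$, define
$$\phi_\beta(w)=\min_{b,\alpha}\ \alpha+\frac1{(1-\beta)m}\sum_{i=1}^m\big[-y_i(\langle w,x_i\rangle+b)-\alpha\big]^+ . \tag{1}$$
This function is convex and positively homogeneous. The β-SVC problem, Problem (2) of [14], minimizes it over the unit sphere. If the optimal value is negative, the problem is equivalent to the convex ν-SVC with $\nu=1-\beta$. We study the case of a positive optimal value and write $\phi=\phi_\beta$.

The algorithms of [11, 14] compute a solution $\bar w$ of the LP
$$\min\{\phi(w):\langle w_k,w\rangle=1\}. \tag{2}$$
The next iterate is $\bar w/\|\bar w\|$ in [14], and $\gamma w_k+(1-\gamma)\bar w$ with $0<\gamma<1$ in [11].

Call a unit vector $w$ *stationary* if it solves (2) for $w_k=w$. Equivalently,
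$$\phi(w')\ge\phi(w)\langle w,w'\rangle\qquad\text{for all }w'\in\mathbb R^n. \tag{3}$$
The KKT conditions of β-SVC at $w$ are those of this LP. Hence the weight vector of every KKT point, and of every local minimizer, is stationary.

## 3 Local Search as a Path on the Sphere

A *path with $K$ arcs* is a sequence of unit vectors $w_0,\dots,w_K$ in which consecutive vectors are not antipodal and are joined by the shorter great-circle arc. It is a *$C$-path* if $\phi\le C\phi(w_0)$ on all its arcs.

The normalized iterates of [11] and [14] form 1-paths. To see this, rescale (2) so that $\|w_k\|=1$. For $a,a'\ge0$ we have
$$\phi(aw_k+a'\bar w)\le(a+a')\phi(w_k),\qquad \|aw_k+a'\bar w\|\ge a+a'.$$
So $\phi\le\phi(w_k)$ on the arc from $w_k$ to $\bar w/\|\bar w\|$, and both rules choose their next direction on this arc. Methods that follow descending edges also produce 1-paths.

Methods that jump are covered as well. If unit vectors $w,w'$ make an angle of at most $\theta<180^\circ$, then $\|aw+a'w'\|\ge(a+a')\cos(\theta/2)$. On the arc between them we therefore have
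$$\phi\le\frac{\max\{\phi(w),\phi(w')\}}{\cos(\theta/2)}. \tag{4}$$
An extreme example is the following method, which solves a nonconvex problem globally at every step.

**Algorithm** *(Cap Search with radius $\theta>0$)*

**Step 0.** Take a unit vector $w_0$ and set $k=0$.

**Step 1.** Find a global minimizer $\bar w$ of $\phi$ among the unit vectors within angle $\theta$ of $w_k$.

**Step 2.** If $\phi(\bar w)=\phi(w_k)$, return the local minimizer $w_k$. Otherwise move to $w_{k+1}=\bar w$, increase $k$, and go to Step 1.

We prove two complementary statements:

- With $C=\sqrt2$, or with $\theta=90^\circ$, at most $2n+1$ steps are needed (Proposition 1).
- With any fixed $C<\sqrt2$, or $\theta<90^\circ$, superpolynomially many can be needed (Theorem 1 and Corollary 1).

**Proposition 1.** *Suppose that the optimal value is positive, and let $w_0$ be a unit vector.*

(i) *Let $\Omega$ be the connected component of $w_0$ in $\{w:\|w\|=1,\ \phi(w)\le\phi(w_0)\}$. Every point of $\Omega$, including the output of the algorithm of [14], can be reached from $w_0$ by a $\sqrt2$-path with at most $2n+1$ arcs.*

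(ii) *Cap Search with radius $90^\circ$ makes at most $2n+1$ moves.*

*Proof.* Recall that $\mathbb R^n$ contains at most $n+1$ vectors with pairwise negative inner products.

(i) Join two points of $\Omega$ if their inner product is nonnegative. The points reachable from $w_0$ form an open and closed subset of $\Omega$, so all points are reachable. In a shortest chain $w_0,\dots,w_K$ to the target, nonconsecutive points have negative inner product. The even indices give $\lfloor K/2\rfloor+1\le n+1$. By (4), the chain is a $\sqrt2$-path.

(ii) If $j\ge k+2$, then $\phi(w_j)<\phi(w_{k+1})$, so $w_j$ lies outside the closed hemisphere centered at $w_k$. The same count applies. ∎

## 4 A Cone with a Long Valley

We build a counter whose values are represented by unit vectors. Consecutive vectors are joined by a slightly descending curve, whereas distant ones are nearly orthogonal. The midpoint of two orthogonal unit vectors has norm $1/\sqrt2$, which is the source of the threshold.

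**Constants.** Fix $\sigma\in(0,1)$ and $1\le C<\sqrt{1+\sigma^2}$. Choose a rational $h>0$ with $1+h^2$ slightly larger than $\sigma^{-2}$. Then choose a large even perfect square $J$ and a small $\eta>0$. With
$$\rho=1-\frac1J,\qquad \lambda_0=\frac1{2+h^2},$$
we can arrange that
$$1+h^2>\frac1{\sigma^{2}},\qquad \frac{\rho}{\sigma^2}>1+\frac{h^2}4,\qquad \frac\rho{C^2}>1-\lambda_0+2\eta. \tag{5}$$
We also require $J$ to exceed an absolute constant determined in the proof of Proposition 3.

The size parameter $d$ is sufficiently large. The notation $\mathrm{poly}(d)$ means a polynomial bound whose degree is absolute and whose coefficients may depend on the fixed constants. Constants in $O(\cdot)$ are absolute. Put $I=6\cdot2^d$ and $T=JI$.

**States.** Let $E$ be a polynomial-time binary linear code for $(d+3)$-bit integers, with length $O(d)$ and relative distance greater than $4\delta$, where $\delta>0$ is absolute [9]. We take $E$ in systematic form, so the bits of $i$ occur among those of $E(i)$.

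We apply the theorem on PCPs of proximity [3], in the form stated in [7, Theorem 4.7], to the pairs $(E(i),E(i+1))$ with $0\le i\le I$. It gives an absolute constant $\kappa>0$ and $\mathrm{poly}(d)$ tests. Each test reads $O(1)$ bits of a string $(X,X',\pi)$ of length $\mathrm{poly}(d)$, and the following hold.

- For $0\le i\le I$, a proof $\pi^i$ is computable in polynomial time such that the *state* $Z^i=(E(i),E(i+1),\pi^i)$ passes every test.
- If $(X,X',\pi)$ fails less than a fraction $\kappa$ of the tests, then $(X,X')$ is within relative distance $\delta$ of some $(E(i),E(i+1))$.

We call the positions of $(X,X')$ *code positions*.

**Windows.** A *window* consists of $R$ tests, $R$ code positions and one further position. An *admissible assignment* gives bits to all positions involved and passes the $R$ tests. There are a constant $R$ and a list of $W=\mathrm{poly}(d)$ windows, with $W$ a perfect square, such that:

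(W1) Every position belongs to some window.

(W2) Any set containing at least a fraction $\kappa$ of the tests, or at least a fraction $\delta$ of the code positions, is missed by at most $\eta W$ windows.

Indeed, take $W$ larger than the numbers of tests and positions, and use the further positions to ensure (W1). Choose everything else uniformly and independently. A fixed set violates (W2) with probability at most $2^W(1-\min\{\kappa,\delta\})^{R\eta W}$. There are at most $2^{W+1}$ sets, so a large constant $R$ suffices.

**Slots and phases.** There are six registers $X_r,\Pi_r$, $r\in\mathbb Z_3$. *View $r$* is the string $(X_r,X_{r+1},\Pi_r)$. At time $t\in\{0,\dots,T\}$, *slot* $l\in\{0,\dots,J-1\}$ shows the state with index $\lfloor(t+l)/J\rfloor$. A state $Z^i$ that is shown is stored in view $i\bmod3$, and unused registers are zero.

If $i=\lfloor t/J\rfloor$, only $Z^i$ and possibly $Z^{i+1}$ are shown. Both contain $E(i+1)$ in their common register, so this storage is consistent. The view used by slot $l$ depends only on the *phase* $f=t\bmod3J$. Denote it by $r(f,l)$.

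For each phase $f$, take a polynomial-size circuit of AND and NOT gates whose input is the $(d+3)$-bit representation of $i+1$. It checks that $t=Ji+(f\bmod J)$ lies in $\{0,\dots,T\}$ and has phase $f$, and it computes the registers at that time. The systematic bits of $E(i+1)$ are the input wires themselves.

Define a polytope $P_f$ by the following variables and constraints.

- Each wire has a variable in $[0,1]$, and the output of the check equals 1.
- A NOT gate imposes $z=1-z'$. An AND gate imposes $z'+z''-1\le z\le\min\{z',z''\}$.
- For each slot $l$ and window $S$, there is a probability distribution $\mu_{l,S}$ on the admissible assignments of $S$. Its one-bit marginals equal the corresponding wire variables of view $r(f,l)$.

Each time $t$ of phase $f$ gives a 0/1 vertex $p^t$ of $P_f$. These are the only points with integral input wires. The formula for $t$ extends to an affine function $t(p)$ on $P_f$ with $|t(p)|\le J2^{d+3}$.

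For $p\in P_f$, define a vector $Fp$ with coordinates indexed by $(l,S,r,a)$, where $a$ is an admissible assignment of $S$:
$$(Fp)_{l,S,r,a}=\begin{cases}\mu_{l,S}(a)/\sqrt{JW}&\text{if }r=r(f,l),\\0&\text{otherwise.}\end{cases}$$

**The cone.** Let $\mathcal K$ be the product of the $3J$ cones $\{(\lambda,\lambda p):\lambda\ge0,\ p\in P_f\}$ and one additional ray with generator $p^*$. The vertices of the $P_f$ give the *ordinary generators* of $\mathcal K$. Such a generator is even or odd according to the parity of $f$. The generator $p^*$ is even and has the same wire values and the same image under $F$ as $p^T$, but $t(p^*)=T+1$.

Write $\xi\in\mathcal K$ as a nonnegative combination $\sum_p\lambda_pp$ of generators. Let $\lambda_*$ be the weight of $p^*$, and let $u$ and $v$ be the total even and odd weights. Call $u+v$ the *mass* of $\xi$. These quantities and $F\xi=\sum_p\lambda_pFp$ are linear functions of $\xi$. Put
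$$\Phi\xi=(F\xi,\ h\lambda_*).$$
For generators $p,p'$, define
$$D(p,p')=\begin{cases}1-\langle Fp,Fp'\rangle&\text{if their parities agree,}\\ \rho-\langle Fp,Fp'\rangle&\text{otherwise.}\end{cases}$$

**Proposition 2.** *We have $D\ge0$, and every positive value of $D$ is at least $2^{-\mathrm{poly}(d)}$. For ordinary generators, $D(p,p')=0$ if and only if $p=p^t$ and $p'=p^{t'}$ with $|t-t'|\le1$.*

*Proof.* Since $p^*$ behaves as $p^T$, consider ordinary generators. The inner product $\langle Fp,Fp'\rangle$ is an average of $J$ numbers in $[0,1]$, one for each slot. The number is 0 if the slot uses different views in the two phases. It is 1 exactly when the slot uses the same view and the same point masses in all windows.

In the latter case, (W1) makes the input wires of both generators integral, because every view in use contains them. Thus $p=p^t$ and $p'=p^{t'}$, and the slot shows the same state at both times.

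Distinct phases use different views in at least one slot. Indeed, slot 0 determines $\lfloor f/J\rfloor$, and the number of slots using another view is $f\bmod J$. This proves $D\ge0$. Times $t$ and $t'$ show different states in exactly $\min\{J,|t-t'|\}$ slots, which gives the equality cases. Finally, vertices of $P_f$ have polynomial encoding length, and hence so do the values of $D$. ∎

Choose a power of two $g=2^{-\mathrm{poly}(d)}$ that is at most every positive value of $D$, at most $1/\dim\mathcal K$, and at most $1/(J2^{d+3})$. Put $\varepsilon=g^7$, so that $\varepsilon|t(p)|\le g^6$ for every generator. Define the linear functions
$$U=\sum_{p\text{ even}}\lambda_p(1-\varepsilon t(p)),\qquad V=\sum_{p\text{ odd}}\lambda_p(1-\varepsilon t(p)),$$
and the cost
$$Q(\xi)=N(U,V),\qquad\text{where } N(u,v)=\sqrt{u^2+v^2+2\rho uv}.$$
For $u,v\ge0$, not both zero,
$$\sqrt\rho\,(u+v)\le N\le u+v,\quad \nabla N=\frac{(u+\rho v,\ \rho u+v)}N,\quad \nabla^2N=\frac{1-\rho^2}{N^3}\begin{pmatrix}v^2&-uv\\-uv&u^2\end{pmatrix}. \tag{6}$$
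In particular, both partial derivatives are at least $\rho$, and $\|\nabla^2N\|=O(1/J)$ when $u+v\ge1/2$.

The ratio $Q(\xi)/\|\Phi\xi\|$ is our model of the CVaR. It equals 1 at $p^0$ and is close to $(1+h^2)^{-1/2}$ at $p^*$. We first show that, at or below the initial level, it has no approximately stationary point away from $p^*$.

**Proposition 3.** *Let $\xi\in\mathcal K$ have mass 1 and satisfy $Q(\xi)\le(1+\varepsilon)\|\Phi\xi\|$. Put*
$$\chi=\frac{Q(\xi)}{\|\Phi\xi\|^2},\qquad \Delta(p)=\langle\nabla Q(\xi),p\rangle-\chi\langle\Phi\xi,\Phi p\rangle.$$
*If $\Delta(p)\ge-\varepsilon^4$ for every generator $p$, then $\lambda_*\ge1-g$.*

*Proof.* Suppose that $\lambda_*<1-g$. By Carathéodory's theorem, write $\xi$ using at most $1/g$ generators. Call a generator *tight* if $\Delta(p)\le\varepsilon^2$. Euler's identity gives $\sum_p\lambda_p\Delta(p)=0$, so the generators that are not tight have total weight at most $\varepsilon^2$. Some ordinary generator $\hat p$ has weight at least $g^2$ and is therefore tight.

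Write $N=N(u,v)$. Let $A_p=u+\rho v$ for even $p$ and $A_p=\rho u+v$ for odd $p$, so that $\rho\le A_p\le1$. For ordinary $p$,
$$\langle\Phi\xi,\Phi p\rangle=A_p-\sum_{p'}\lambda_{p'}D(p,p')\in[0,1]. \tag{7}$$
By (6), $\langle\nabla Q(\xi),p\rangle=A_p/N+O(g^6)$. The hypothesis gives $\chi\le(1+\varepsilon)^2/Q(\xi)=1/N+O(g^6)\le2$. Hence
$$\Delta(p)\ge\sum_{p'}\lambda_{p'}D(p,p')-O(g^6)\qquad\text{for ordinary }p. \tag{8}$$
For the remaining generator,
$$\Delta(p^*)=\Delta(p^T)-\varepsilon\,\partial_1N(U,V)-\chi h^2\lambda_*. \tag{9}$$

We now locate the tight generators. By (9), $\Delta(p^T)\ge\rho\varepsilon-\varepsilon^4$, so $p^T$ is not tight. By (8), an ordinary $p$ with $D(p,\hat p)>0$ has $\Delta(p)\ge g^3-O(g^6)$ and is not tight. In particular $D(\hat p,\hat p)=0$, so $\hat p=p^j$ for some $j<T$.

If $j<T-1$, then (8) for $p^j$ gives $\lambda_*=O(g^5)$. Then (9) gives $\Delta(p^*)\ge g^3-O((1+h^2)g^5)$, so $p^*$ is not tight. Thus the tight generators are among $p^{j-1},p^j,p^{j+1}$, together with $p^*$ when $j=T-1$.

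Let $p^t$ be the earliest tight generator, so $t\in\{j-1,j\}$ and $t<T$. Every tight $p$ satisfies $D(p,p^{t+1})=0$ and $t\le t(p)\le t+3$. Consequently $(U,V)=(1-\varepsilon t)(u,v)+O(\varepsilon)$. Since $\nabla N$ is homogeneous of degree zero, (6) yields
$$\nabla N(U,V)=\nabla N(u,v)+O(\varepsilon/J).$$
Together with (7), this gives
$$\Delta(p^t)\ge A_{p^t}\Big(\frac{1-\varepsilon t}N-\chi\Big)-O(\varepsilon/J),$$
$$\Delta(p^{t+1})\le A_{p^{t+1}}\Big(\frac{1-\varepsilon t}N-\chi-\frac\varepsilon N\Big)+O(\varepsilon/J)+2\varepsilon^2.$$
As $p^t$ is tight, the first inequality implies $(1-\varepsilon t)/N-\chi\le O(\varepsilon/J)$. The second then gives $\Delta(p^{t+1})\le-\rho\varepsilon+O(\varepsilon/J)$. This is less than $-\varepsilon^4$ once $J$ exceeds an absolute constant, a contradiction. ∎

Next we show that the valley has no shortcut.

**Proposition 4.** *Consider a polygonal line in the set of points of $\mathcal K$ of mass 1. Suppose that it starts at $p^0$, ends at a point with $\lambda_*\ge1/2$, and satisfies $\|\Phi\xi\|^2>1-\lambda_0+\eta$ throughout. Then it has at least $I/3$ segments.*

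*Proof.* Cut the line at the first point where $\lambda_*=\lambda_0$. Since $1-\lambda_0=(1-\lambda_0)^2+(1+h^2)\lambda_0^2$, the initial part satisfies
$$\|F\xi\|^2>\lambda_0^2+(1-\lambda_0)^2+\eta\ge\tfrac12+\eta. \tag{10}$$

*Reading the counter.* For each $(l,S)$, the numbers $\mu_{l,S}(r,a)=\sqrt{JW}\,(F\xi)_{l,S,r,a}$ form a probability distribution. Its marginal $\mu_l(r)=\sum_a\mu_{l,S}(r,a)$ is the total weight of the generators whose slot $l$ uses view $r$, and it does not depend on $S$. Moreover, $\|F\xi\|^2$ is the average over $(l,S)$ of $\sum_{r,a}\mu_{l,S}(r,a)^2$.

Call view $r$ *readable* at $\xi$ if, for some slot $l$, more than $\eta W$ windows $S$ have an assignment $a$ with $\mu_{l,S}(r,a)>1/2$. This is an open condition. A sum of squared probabilities is at most the largest probability. So (10) gives a slot in which more than $\eta W$ windows have an outcome of probability above $1/2$. These outcomes all use the unique view with $\mu_l(r)>1/2$. Hence some view is readable at every point of the line.

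Average each register bit over the generators with weights $\lambda_p$, and round it, sending ties to 0. If $\mu_{l,S}(r,a)>1/2$, then the positions of $S$ in view $r$ round to $a$ without ties. By (W2), a readable view therefore fails less than a fraction $\kappa$ of the tests and has ties in less than a fraction $\delta$ of its code positions. Its rounded code part is thus within distance $\delta$ of $(E(i),E(i+1))$ for a unique index $i=i_r(\xi)$.

The index $i_r$ is locally constant. A sufficiently small change of $\xi$ affects only tied positions, so the two decoded pairs are within distance $3\delta$ and must coincide. Furthermore, if views $r$ and $r+1$ are both readable, their common register is within distance $2\delta$ of both $E(i_r+1)$ and $E(i_{r+1})$. Hence
$$i_{r+1}=i_r+1. \tag{11}$$

*One segment advances the counter by at most 3.* The three closed convex sets
$$\mathcal A_r=\{\xi:\mu_l(r)\le1/2\text{ for every }l\},\qquad r\in\mathbb Z_3,$$
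cover the points of mass 1. Otherwise there would be slots $l_r$ with $\mu_{l_r}(r)>1/2$ for all three $r$. For each $r$, some phase would then use view $r$ in slot $l_r$ and view $r+1$ in slot $l_{r+1}$. This forces $l_r<l_{r+1}$, which cannot hold cyclically.

The intersection of a segment with $\mathcal A_r$ is a closed interval on which view $r$ is never readable. On this interval, consider the function equal to $i_{r+1}$ where view $r+1$ is readable and to $i_{r+2}-1$ where view $r+2$ is readable. It is well defined by (11) and locally constant, hence constant. So the indices read on the interval differ by at most 1. Three such intervals cover the segment, and intersecting intervals share an index. All indices read on the segment therefore differ by at most 3.

*The endpoints.* At $p^0$ we read the index 0. At the cut point, the generator $p^*$ ensures that the outcome $(I\bmod3,\ Z^I|_S)$ has probability at least $\lambda_0$ for every $(l,S)$. Whenever this probability is at most $1/2$, the sum of squared probabilities is at most $\lambda_0^2+(1-\lambda_0)^2$. By (10), the probability exceeds $1/2$ for more than $\eta W$ windows of some slot. Thus view $I\bmod3$ is readable. By (W2), its rounding differs from $Z^I$ in less than a fraction $\delta$ of the code positions, so we read the index $I$.

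Consecutive segments share an index, and therefore at least $I/3$ segments are needed. ∎

## 5 Worst-Case Training Data

To turn the cone into training data, we first replace $N$ by linear inequalities.

**Proposition 5.** *Let $U,V,c\ge0$ and let $B\ge1$ be an integer. Put $G=c+U+\rho V$ and $\omega_0=V$. Consider the following system in $\omega=(\omega_1,\dots,\omega_B)$:*
$$\begin{aligned}&0\le\omega_j\le2\min\{\omega_{j-1},\,G-\omega_{j-1}\},\qquad j=1,\dots,B,\\&c-U-\rho V\ge(1-\rho^2)\Big(V-\sum_{j=1}^B4^{-j}\omega_j\Big).\end{aligned} \tag{12}$$
*If it is feasible, then $c\ge N(U,V)$. If $c\ge(1+4^{-B})N(U,V)$, then it is feasible.*

*Proof.* The case $G=0$ is trivial, so scale to $G=1$ and write $N=N(U,V)$. Let $\psi(x)=x(1-x)$ on $[0,1]$. For $\bar x=2\min\{x,1-x\}$ we have $\psi(x)=(\bar x+\psi(\bar x))/4$, and $x+\psi(x)$ is increasing. The first line of (12) therefore implies $\psi(\omega_{j-1})\ge(\omega_j+\psi(\omega_j))/4$. Hence
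$$V-\sum_j4^{-j}\omega_j\ge V^2+4^{-B}\psi(\omega_B),$$
with equality if each $\omega_j$ in turn is chosen as large as possible. We also have
$$(c-U-\rho V)G-(1-\rho^2)V^2=c^2-N^2.$$
This proves the first claim.

For the second, $V\le N\le G$, so the largest choices are available. They satisfy (12) if $c^2-N^2\ge4^{-B-1}G^2$. This holds because $G\le c+N$ and $c-N\ge4^{-B-1}(c+N)$. ∎

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Fix rationals $0<\beta_0<\beta<1$, a number $\sigma\in(0,1)$, and $1\le C<\sqrt{1+\sigma^2}$. For every sufficiently large $d$, there are a rational training set of encoding length at most $d^{c_0}$ and a unit vector $w_0$ such that:*

(a) *β-SVC has a positive optimal value. At parameter $\beta_0$, the optimal value is negative and $w_0$ is the unique optimal weight vector.*

(b) *Every stationary point $w$ with $\phi(w)\le\phi(w_0)$ satisfies $\phi(w)\le\sigma\phi(w_0)$.*

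(c) *Every $C$-path from $w_0$ to a point $w$ with $\phi(w)\le\sigma\phi(w_0)$ has at least $2^d$ arcs.*

(d) *The single arc from $w_0$ to any stationary point in (b) is a $\sqrt{1+\sigma^2}$-path.*

*Proof.* **The data.** Put $\zeta=\varepsilon^{10}$ and take the least $B$ with $4^{-B}\le\zeta$. Let $\mathcal L\subset\mathbb R^n$ be the cone of vectors
$$w=\Big(\Phi\xi,\ \tfrac\zeta{2n}(\xi,c,\omega)\Big)\qquad\text{with }\xi\in\mathcal K,\ c\ge0\text{ and (12)},$$
where $n=\mathrm{poly}(d)$ is the total number of coordinates. This cone lies in the nonnegative orthant. It is described by rational inequalities $\langle a_i,w\rangle\le0$, $i=1,\dots,m_0-1$, of total encoding length $\mathrm{poly}(d)$. Write the variable $c$ as a linear function $\langle\mathbf c,w\rangle$.

By Proposition 5 and (6), every coordinate of $(\xi,c,\omega)$ is at most $2c$. On $\mathcal L$ we thus have
$$c\ge Q(\xi)\ge(1-g^6)\sqrt\rho\,(u+v),\qquad \|\Phi\xi\|\le\|w\|\le\|\Phi\xi\|+\zeta c. \tag{13}$$
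In particular, $c>0$ on $\mathcal L\setminus\{0\}$. Let $\mathbf s\in\mathcal L$ be given by $\xi=p^0$, $c=1$ and $\omega=0$. Put
$$w_0=\frac{\mathbf s}{\|\mathbf s\|},\qquad \mathbf e=\frac{1-\beta}{\beta-\beta_0}(\mathbf c+\mathbf s).$$

By Hoffman's error bound [8] for a rational system, there is $H=2^{\mathrm{poly}(d)}$ with $\operatorname{dist}(w,\mathcal L)\le H\sum_i[\langle a_i,w\rangle]^+$ for all $w$. Set $M=(1+\|\mathbf c\|)/\zeta$ and $\Lambda=\lceil H(M+\|\mathbf c\|)\rceil$. Define
$$q(w)=[\langle\mathbf c+\mathbf e,w\rangle]^+-\langle\mathbf e,w\rangle+\Lambda\sum_i[\langle a_i,w\rangle]^+.$$
Then $q(w)\ge\langle\mathbf c,w\rangle$ everywhere, with equality on $\mathcal L$. If $\hat w$ is the Euclidean projection of $w$ onto $\mathcal L$, then
$$q(w)\ge q(\hat w)+M\|w-\hat w\|. \tag{14}$$
Hence $q$ is positive away from the origin. Also $(1+\zeta)^{-1}\le q(w_0)\le1$.

The training set has $m=m_0+2m_+$ examples. Take $m_+$ to be a constant multiple of $m_0$, large enough that $m_0\le\beta_0m$ and $m_0\le(1-\beta)m/2$. For $\beta'\in\{\beta_0,\beta\}$, the number $k_{\beta'}=(1-\beta')m/2$ then lies in $[m_0,m_+]$.

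- The positive class consists of $m_+$ copies of $\mathbf e/k_\beta$.
- The negative class consists of the $m_0$ points $\Lambda a_1,\dots,\Lambda a_{m_0-1},\mathbf c+\mathbf e$, together with $m_+$ copies of the origin.

All polynomial degrees above are absolute, so the encoding length is at most $d^{c_0}$ for large $d$.

**(a)** In the variables $\alpha+b$ and $\alpha-b$, the minimization in (1) separates by class. Because $m_0\le k_{\beta'}\le m_+$, one-sided derivatives show that $\alpha+b=-\langle\mathbf e,w\rangle/k_\beta$ and $\alpha-b=0$ are optimal. Substitution gives
$$2k_\beta\,\phi_\beta(w)=q(w),\qquad 2k_{\beta_0}\,\phi_{\beta_0}(w)=q(w)-\langle\mathbf c+\mathbf s,w\rangle\ge-\langle\mathbf s,w\rangle.$$
The last inequality is an equality at $w_0$. This proves (a), and from now on we may use $q$ in place of $\phi$.

**(b)** Let $w$ be stationary with $q(w)\le q(w_0)\le1$. By (14) and (3),
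$$q(w)-M\|w-\hat w\|\ge q(\hat w)\ge q(w)\langle w,\hat w\rangle\ge q(w)-\|w-\hat w\|.$$
Hence $w\in\mathcal L$. From $c\le\|w\|$ and (13),
$$Q(\xi)\le c\le\|w\|\le\|\Phi\xi\|/(1-\zeta). \tag{15}$$
In particular $\xi\ne0$. Rescale $w$ so that $\xi$ has mass 1.

By Proposition 5, every $\xi'\in\mathcal K$ extends to some $w'\in\mathcal L$ with $c'=(1+\zeta)Q(\xi')$. All coordinates are nonnegative, so (3) gives
$$(1+\zeta)Q(\xi')\ge\frac c{\|w\|^2}\langle\Phi\xi,\Phi\xi'\rangle. \tag{16}$$
In the notation of Proposition 3, (15) implies $c/\|w\|^2\ge(1-\zeta)^2\chi$. Therefore
$$Q(\xi')-\chi\langle\Phi\xi,\Phi\xi'\rangle\ge-4\zeta\,Q(\xi').$$
Take $\xi'=\xi+\varepsilon^5p$ for a generator $p$. By (6), the left side is $\varepsilon^5\Delta(p)+O(\varepsilon^{10})$. Thus $\Delta(p)\ge-O(\varepsilon^5)\ge-\varepsilon^4$.

Proposition 3 now gives $\lambda_*\ge1-g$, so $\|\Phi\xi\|\ge(1-g)\sqrt{1+h^2}$. Finally, (16) with $\xi'=\xi$ and (15) yield
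$$\frac c{\|w\|}\le\frac{(1+\zeta)Q(\xi)}{(1-\zeta)\|\Phi\xi\|}\le\frac{1+o(1)}{\sqrt{1+h^2}}.$$
By (5), this is less than $\sigma q(w_0)$ for large $d$.

**(c)** Take such a path with $K$ arcs and bisect each arc. We obtain unit vectors $w_0,\dots,w_{2K}$ with consecutive angles below $90^\circ$. Since $q(w_j)\le C<2$, (14) gives $\|w_j-\hat w_j\|\le2/M$. The polygonal line through the $\hat w_j$ lies in $\mathcal L$.

Let $w'$ be a point of this line, and let $w$ be the corresponding convex combination of $w_j$ and $w_{j+1}$. Then $\|w\|\ge1/\sqrt2$ and $\|w-w'\|\le2/M$. Hence
$$\langle\mathbf c,w'\rangle\le q(w)+2\zeta\le C\|w\|+2\zeta\le(C+o(1))\|w'\|,$$
uniformly along the line. By (13), the component $\xi$ of $w'$ is nonzero. After division by its mass, it satisfies
$$\|\Phi\xi\|^2\ge\rho/C^2-o(1)>1-\lambda_0+\eta.$$
Division by the mass maps segments to segments, so we obtain a polygonal line of at most $2K$ segments starting at $p^0$.

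At its endpoint, the same estimate with $\sigma$ in place of $C$ gives $\|\Phi\xi\|^2\ge\rho/\sigma^2-o(1)>1+h^2/4$. Since $\|\Phi\xi\|^2\le1+h^2\lambda_*^2$, we have $\lambda_*>1/2$ there. Proposition 4 yields $2K\ge I/3=2^{d+1}$.

**(d)** A stationary point $w$ as in (b) lies in $\mathcal L$, so $\langle w_0,w\rangle\ge0$. For $a,a'\ge0$, the Cauchy–Schwarz inequality gives
$$\phi(aw_0+a'w)\le(a+\sigma a')\phi(w_0)\le\sqrt{1+\sigma^2}\,\phi(w_0)\,\|aw_0+a'w\|. \qquad ∎$$

**Corollary 1.** *Fix rationals $0<\beta_0<\beta<1$ and one of the following restrictions on the normalized iterates of a method:*

(i) *They form a $C$-path, for a fixed $1\le C<\sqrt2$.*

(ii) *Consecutive iterates make an angle of at most $\theta$, and $\phi(w_k)\le C'\phi(w_0)$ for all $k$, for fixed $0<\theta<90^\circ$ and $1\le C'<\sqrt2\cos(\theta/2)$.*

*Then there are training sets of arbitrarily large encoding length $L$ with the following property. Started from the ν-SVC solution $w_0$ with $\nu=1-\beta_0$, every such method needs at least $2^{L^{1/c_0}}$ steps to reach a KKT point of β-SVC that is no worse than $w_0$. This applies to the algorithm of [14], to that of [11] with any choices of $\gamma\in(0,1)$, and to Cap Search with any fixed radius below $90^\circ$.*

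*Proof.* By (4), case (ii) reduces to case (i) with $C=C'/\cos(\theta/2)$. Choose $\sigma<1$ with $C<\sqrt{1+\sigma^2}$, and apply parts (a)–(c) of Theorem 1. ∎

## 6 Concluding Remarks

The finite termination result of [14] cannot be strengthened to a polynomial bound by changing the update rule, as long as the CVaR along the steps stays within a fixed factor below $\sqrt2$ of its initial value. This remains true when the starting point is worse than the optimum by an arbitrarily large constant factor $1/\sigma$, provided that the permitted rise is below $\sqrt{1+\sigma^2}$. By Proposition 1, the constant $\sqrt2$ is best possible.

The lower bound concerns worst-case data and a prescribed warm start. The data have growing dimension, repeated examples and coordinates of very different magnitudes, and random restarts are not covered. Proposition 1 shows that short paths exist at the threshold, but it does not give an efficient way to find them. We leave open whether the lower bound can be raised to $2^{\Omega(m)}$ for every fixed $C<\sqrt2$.

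## References

1. E. Bach, Y. Disser, S. Huiberts and N. Mosis, An unconditional lower bound for the active-set method in almost-linear programming, arXiv:2507.16648; preliminary version in *Proc. SODA* (2026).
2. Á. Barbero, A. Takeda and J. López, Geometric intuition and algorithms for Eν-SVM, *Journal of Machine Learning Research* 16 (2015) 323–369.
3. E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan and S. Vadhan, Robust PCPs of proximity, shorter PCPs, and applications to coding, *SIAM Journal on Computing* 36 (2006) 889–974.
4. A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Mathematics of Operations Research* 26 (2001) 193–205.
5. B. Gärtner, M. Jaggi and C. Maria, An exponential lower bound on the complexity of regularization paths, *Journal of Computational Geometry* 3 (2012) 168–195.
6. J. Gotoh and A. Takeda, A linear classification model based on conditional geometric score, *Pacific Journal of Optimization* 1 (2005) 277–296.
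7. S. Hirahara and N. Ohsaka, Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems, arXiv:2401.00474 (2024).
8. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.
9. J. Justesen, A class of constructive asymptotically good algebraic codes, *IEEE Transactions on Information Theory* 18 (1972) 652–656.
10. A. Kaznatcheev and W. Volgering, All ascents exponential from valued constraint graphs of pathwidth three, arXiv:2601.16156 (2026).
11. F. Perez-Cruz, J. Weston, D. J. L. Hermann and B. Schölkopf, Extension of the ν-SVM range for classification, in *Advances in Learning Theory: Methods, Models and Applications*, IOS Press (2003) 179–196.
12. B. Schölkopf, A. J. Smola, R. C. Williamson and P. L. Bartlett, New support vector algorithms, *Neural Computation* 12 (2000) 1207–1245.
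13. H. D. Sherali and W. P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM Journal on Discrete Mathematics* 3 (1990) 411–430.
14. A. Takeda, A modified algorithm for nonconvex support vector classification, Research Report B-443, Department of Mathematical and Computing Sciences, Tokyo Institute of Technology (2007).
15. A. Takeda and M. Sugiyama, ν-support vector machine as conditional value-at-risk minimization, *Proc. ICML* (2008).
16. D. Yarotsky, Error bounds for approximations with deep ReLU networks, *Neural Networks* 94 (2017) 103–114.
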